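# The Price of the Arm Dimension in Contextual Continuum-armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose the payoff of a contextual bandit is strongly concave in a $d_y$-dimensional arm and $\alpha$-Hölder in a $d_x$-dimensional context. With $q=d_x/\alpha$, the optimal regret has the form $A^{\frac1{q+2}}T^{\frac{q+1}{q+2}}$, so $d_y$ enters only through the factor $A$. We study how small this factor can be. For i.i.d. contexts and condition number $\kappa$, we prove that $A\gtrsim d_y^2\min\{\kappa,(d_y/\log^2d_y)^{2/(q+3)}\}$. Binned stochastic approximation attains $A\lesssim\kappa d_y^2$, so below this threshold the minimax regret is determined up to constants, jointly in $T$, $d_y$ and $\kappa$. When $\kappa$ is unrestricted and the contexts arrive in a fixed order, we prove that $A\gtrsim d_y^{3-4/(q+2)}/\log^2T$. Hence the best known upper bound, which is cubic in $d_y$, cannot be improved by any fixed power of $d_y$ for all context dimensions.

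## 1 Introduction

In a bandit problem, a decision maker repeatedly selects an arm and observes only the payoff of that arm. In the contextual version, side information arrives before each selection. Personalized pricing is a standard example in which both are continuous: the context describes a customer, and the arm lists the prices of $d_y$ products.

Li, Chen and Hong (2019) observed that concavity in the arm removes $d_y$ from the exponent of the horizon $T$. Their bound still grows polynomially in $d_y$, and we ask how much of this growth is necessary. Write $d=d_y$, $q=d_x/\alpha$ and

$$\mathcal R(A)=A^{\frac1{q+2}}\,T^{\frac{q+1}{q+2}}.$$

We call $A$ the *cost* of the regret bound $\mathcal R(A)$. Under this bound, the average regret falls to $\epsilon$ after $A\epsilon^{-(q+2)}$ rounds.

**Prior Work.** For payoffs that are only Lipschitz, the exponent of $T$ depends on $d_x+d_y$ (Slivkins, 2014). Li et al. (2019) run the Kiefer–Wolfowitz method in bins of i.i.d. contexts. With curvature constants suppressed, their stated bound has cost $d^{3+d_x/2}$. Akhavan et al. (2024) allow arbitrary context sequences and prove that the exponent of $T$ is optimal. They also convert context-free algorithms into contextual ones. Applied to the $\tilde O(d^{3/2}\sqrt T)$ algorithms of Bakhtiari et al. (2026) or He and Zhang (2026), their conversion gives cost $\tilde O(d^3)$ under sub-Gaussian noise.

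Without contexts, Shamir (2013) proves a lower bound of order $d\sqrt T$. Rajaraman and Han (2026) raise it to $d^{4/3}\sqrt T$ by hiding the informative arms in a thin tube, and Loginov et al. (2026) give a smooth version of that family. A high-probability lower bound of order $d^{3/2}\sqrt T/\log d$ is reported for losses that may react to the learner (mt0-svg, 2026; see He and Zhang, 2026).

These bounds do not transfer by placing one hard instance in each bin. Our payoff function cannot react to the learner. Moreover, the Hölder condition requires the payoffs at neighboring contexts to be close at *every* arm. Two tube instances with optimality gap $\epsilon$ and aspect ratio $K$ differ by about $K\epsilon$. Separating them requires large bins, and the resulting cost $K^{2-q}d^2$ is at most $d^2$ whenever $q\ge2$. We know of no earlier contextual lower bound with cost above $d^2$.

**Main results and contributions.** Let $\kappa$ be the condition number of the payoff in the arm, and put $\kappa_*=(d/\log^2d)^{2/(q+3)}$. The bounds on the optimal cost are as follows.

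| Contexts | Condition number | Our lower bound | Upper bound |
|---|---|---|---|
| i.i.d. or fixed order | $2\le\kappa\le\kappa_*$ | $\kappa d^2$ | $\kappa d^2$ (Theorem 1) |
| i.i.d. | unrestricted | $\kappa_*d^2$ | $\tilde O(d^3)$ (known, sub-Gaussian noise) |
| fixed order | unrestricted | $d^{3-4/(q+2)}/\log^2T$ | $\tilde O(d^3)$ (known, sub-Gaussian noise) |

The first two rows use the tube of Rajaraman and Han at two scales of the context space. The third uses a different construction, in which a hard instance is copied into the payoffs of other contexts without becoming observable there. For $q>10$, its exponent exceeds $8/3$, the value that even a lossless transfer of the $d^{4/3}\sqrt T$ bound would give.

## 2 Problem Formulation

Let $\mathcal X=[0,1]^{d_x}$ and $\mathcal Y=[0,1]^d$. In round $t\le T$, the decision maker sees $X_t\in\mathcal X$, selects $y_t\in\mathcal Y$, possibly at random, and receives $Z_t$. Given the past and $(X_t,y_t)$, the mean of $Z_t$ is $f(X_t,y_t)$, where $f$ is fixed and unknown.

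**Regret.** With $f^*(x)=\max_yf(x,y)$, define

$$R(T)=\sum_{t=1}^T\mathbb E\,[f^*(X_t)-f(X_t,y_t)].$$

We write $|\cdot|$ for the Euclidean norm. Constants $c,C>0$ depend only on $d_x$ and $\alpha$ and may change between lines.

### 2.1 Assumptions

Fix $\alpha\in(0,1]$ and $\kappa\in[2,\infty]$.

**Assumption 1 (Curvature).** Each $f(x,\cdot)$ is twice continuously differentiable, and $\frac1dI\preceq-\nabla_y^2f\preceq\frac\kappa dI$.

**Assumption 2 (Interior optimum).** Each $f(x,\cdot)$ is maximized in the interior of $\mathcal Y$.

**Assumption 3 (Hölder continuity).** $|f(x,y)-f(x',y)|\le|x-x'|^\alpha$ for all $x,x',y$.

**Assumption 4 (Second moment).** The conditional second moment of $Z_t$ is at most $2$.

For $\kappa=\infty$, these are the assumptions of Li et al. (2019) with $(M_1,M_2,M_3)=(1/d,1,2)$. The curvature $1/d$ has the largest possible order, because $|f|\le\sqrt2$ and $\mathcal Y$ has diameter $\sqrt d$.

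Let $R_{\rm iid}(T)$ be the minimax regret under these assumptions when the contexts are i.i.d. from a worst-case distribution. Let $R_{\rm fix}(T)$ be the minimax regret when a worst-case context sequence is fixed before play, as in Slivkins (2014). An i.i.d. sequence is a mixture of fixed sequences, so $R_{\rm iid}(T)\le R_{\rm fix}(T)$.

## 3 A Matching Algorithm

The following algorithm is assembled from standard parts. Its purpose is to show that our first lower bound is sharp.

**Binning the context space.** As in Li et al. (2019), cut $\mathcal X$ into $J^{d_x}$ equal cubes and run an independent learner in each. We take $J=\lceil(T/(\kappa d^2))^{1/(d_x+2\alpha)}\rceil$.

**Stochastic approximation.** Each learner perturbs all coordinates at once and uses a one-point gradient estimate, in the manner of Flaxman et al. (2005) and Akhavan et al. (2020).

> **Algorithm 1 (one bin).** Set $v_1=\frac12\mathbf 1$. At the $s$-th visit:
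>
> 1. Put $c_s=\frac14\big(d^2/(\kappa(s+d^2))\big)^{1/4}$. Draw $\zeta\in[-1,1]^d$ with independent coordinates of density $\cos^2(\pi t/2)$.
> 2. Play $(1-2c_s)v_s+c_s(\mathbf 1+\zeta)\in\mathcal Y$ and observe $Z$.
> 3. Put $g_s=(1-2c_s)(\pi/c_s)Z\tan(\pi\zeta/2)$, with the tangent taken coordinatewise.
> 4. Let $v_{s+1}$ be the projection of $v_s+\frac{4d}{s+d^2}g_s$ onto $\mathcal Y$.

## 4 Analysis of the Regret

We begin with a single bin and then sum over the partition. All proofs are in the Appendix.

**Proposition 1.** *Let $\kappa<\infty$. On any $n$ contexts in a bin of diameter $h$, Algorithm 1 has regret at most $Cd\sqrt{\kappa n}+2nh^\alpha$.*

**Theorem 1.** *If $\kappa<\infty$ and $T\ge\kappa d^2$, then $R_{\rm fix}(T)\le C\,\mathcal R(\kappa d^2)$.*

Our first main result holds for every policy, including those that share information between bins.

**Theorem 2.** *If $d\ge C$ and $T\ge d^{q+5}$, then*

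$$R_{\rm iid}(T)\ge c\,\mathcal R\big(d^2\min\{\kappa,\kappa_*\}\big).$$

*In particular, for $2\le\kappa\le\kappa_*$, both minimax regrets are of order*

$$(\kappa d_y^2)^{\frac{\alpha}{d_x+2\alpha}}\;T^{\frac{d_x+\alpha}{d_x+2\alpha}}.$$

For example, take $d_x=\alpha=1$. The minimax regret is of order $d^{2/3}T^{2/3}$ when $\kappa$ is bounded. It is at least $c\,d^{5/6}T^{2/3}/\log^{1/3}d$ when $\kappa$ is unrestricted.

The proof uses two kinds of hidden parameter. A matrix $W$ positions a tube of width $1/K$ in the arm space. A vector $u$, observable only inside the tube, determines the best arm. Changing $W$ alters the payoff by $O(K\epsilon)$, whereas changing $u$ alters it by $O(\epsilon)$. We therefore let about $K^q$ nearby contexts share one $W$ and give each its own $u$.

Learning a single $u$ without knowing $W$ takes about $K^2d^2/\epsilon^2$ rounds. Learning $W$ incurs regret about $d^3/(K\epsilon)$, which the group can share. Up to logarithms, learning $W$ does not pay as long as

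$$K^q\cdot K^2d^2/\epsilon\lesssim d^3/(K\epsilon).$$

This gives the threshold $K^{q+3}\approx d$, and the condition number is $O(K^2)$.

**Remark.** The tube and the tradeoff between learning $W$ and $u$ are due to Rajaraman and Han (2026). Here the family must also be localized, strongly concave, and hard for many vectors $u$ simultaneously. We give a self-contained analysis through an entropy comparison and a determinant bound (Lemmas 2 and 3).

## 5 Extension to Contexts in a Fixed Order

The threshold $\kappa_*$ decreases with $d_x$, because more contexts share each tube. For a fixed arrival order, we prove a bound whose exponent increases with $d_x$.

**Theorem 3.** *If $q>2$, $d\ge C$ and $T\ge d^{q+5}$, then*

$$R_{\rm fix}(T)\ge c\,\mathcal R\left(\frac{d^2}{\log^2T}\min\Big\{\kappa^{\frac{q-2}{q+1}},\ d^{\frac{q-2}{q+2}}\Big\}\right).$$

*This holds even if the decision maker knows the context sequence in advance.*

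Taking $\kappa=\infty$ gives the third row of the table. (For $q\le2$, that row follows from Theorem 2.) As $q$ grows, the exponents approach those of the upper bound $d^2\min\{\kappa,d\}$ over the whole range of $\kappa$.

**A hidden walk in each cluster.** We present clusters of nearby contexts one after another. Each cluster carries a random walk of $k$ steps in the arm space, and the endpoint of the walk is a good arm for all its contexts. At the $s$-th context, the learner can observe a signal about step $s$, but none about later steps. The context changes before step $s$ can be estimated. The difficulty of the $k$ steps thus adds up, although the payoff barely changes within the cluster.

**Hiding the other clusters.** Independent walks would violate Assumption 3. We therefore build *all* the walks into the payoff at *every* context, with a small penalty for those that belong elsewhere. Only the penalties depend on $x$, which makes Hölder continuity immediate. The main work is to show that, with probability at least one half, no queried mean payoff depends on a future step.

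The maximum of hidden linear functions goes back to Nemirovski (1994), and the use of a wall to mask distant queries is from Bubeck et al. (2019). A hidden distant minimizer also appears in Bakhtiari et al. (2025).

**Remark.** The construction uses two-valued payoffs and remains valid when the arms are restricted to the ball inscribed in $\mathcal Y$. Nguyen and Do (2026) report a result of Peng and Wu that gives regret $\tilde O(d^{1.41}\sqrt T)$ for stochastic convex bandits on a ball with bounded observations. With i.i.d. contexts, each bin is such a problem, so that result would give cost $\tilde O(d^{2.82})$. Granting it, fixed-order contexts on the ball are polynomially harder than i.i.d. contexts for $q\ge21$. None of our theorems depends on that result.

## 6 Conclusion and Future Work

The horizon needed to learn a concave contextual bandit is at least quadratic in the arm dimension. For $\kappa\le\kappa_*$, the optimal cost is of order $\kappa d_y^2$, so adaptive binning and other forms of pooling can gain only a constant over Algorithm 1 in the worst case. For unrestricted $\kappa$ and a fixed arrival order, the exponent of $d_y$ in our lower bound tends to three as $d_x$ grows.

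We have not determined the exact cost above $\kappa_*$ for a given $d_x$. Theorem 3 also relies on the arrival order, and we do not claim it for i.i.d. contexts.

## References

- A. Akhavan, K. Lounici, M. Pontil and A. Tsybakov (2024). A conversion theorem and minimax optimality for continuum contextual bandits. arXiv:2406.05714.
- A. Akhavan, M. Pontil and A. Tsybakov (2020). Exploiting higher order smoothness in derivative-free optimization and continuous bandits. *NeurIPS*.
- A. Bakhtiari, K. Jamieson, T. Lattimore and L. Ratliff (2026). Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531.
- A. Bakhtiari, T. Lattimore and C. Szepesvári (2025). Thompson sampling for bandit convex optimisation. *COLT*.
- S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li and A. Sidford (2019). Complexity of highly parallel non-smooth convex optimization. *NeurIPS*.
- A. Flaxman, A. Kalai and H. B. McMahan (2005). Online convex optimization in the bandit setting. *SODA*.
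- L. Gross (1975). Logarithmic Sobolev inequalities. *American Journal of Mathematics* 97.
- L. He and L. Zhang (2026). Efficient algorithms for bandit convex optimization on general convex bodies. arXiv:2612.04942.
- W. Li, N. Chen and L. J. Hong (2019). A dimension-free algorithm for contextual continuum-armed bandits. arXiv:1907.06550.
- T. Loginov et al. (2026). Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517.
- mt0-svg (2026). Optimal regret for adversarial bandit convex optimisation in polynomial time. Zenodo.
- A. Nemirovski (1994). On parallel complexity of nonsmooth convex optimization. *Journal of Complexity* 10.
- D. H. Nguyen and N. T. Do (2026). On the hidden geometry and minimax regret in stochastic bandit convex optimization. arXiv:2612.50388.
- I. Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability* 22.
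- N. Rajaraman and Y. Han (2026). The price of hidden curvature. arXiv:2607.18652.
- O. Shamir (2013). On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*.
- A. Slivkins (2014). Contextual bandits with similarity information. *JMLR* 15.

## 7 Appendix

Notation introduced in a subsection is local to it.

### 7.1 Proofs of Proposition 1 and Theorem 1

**Proof of Proposition 1.** Let $\phi_s(v)=\mathbb E_\zeta f\big(x_s,(1-2c_s)v+c_s(\mathbf 1+\zeta)\big)$. The conditional expected payoff at visit $s$ is $\phi_s(v_s)$. Since $c_s\le1/4$, the function $\phi_s$ is $1/(4d)$-strongly concave.

Integration by parts shows that $g_s$ has conditional mean $\nabla\phi_s(v_s)$. Since $\mathbb E\tan^2(\pi\zeta_1/2)=1$, we also have $\mathbb E|g_s|^2\le2\pi^2d/c_s^2$. Telescoping the projected gradient inequality gives, for each $v\in\mathcal Y$,

$$\sum_{s\le n}\mathbb E[\phi_s(v)-\phi_s(v_s)]\le\frac d8|v-v_1|^2+\sum_{s\le n}\frac{2d}{s+d^2}\mathbb E|g_s|^2\le\frac{d^2}{32}+Cd\sqrt{\kappa n}.$$

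Take $v$ to be the maximizer of $f(x_1,\cdot)$, at which the gradient vanishes. The perturbed point in $\phi_s(v)$ lies within $2c_s\sqrt d$ of $v$. Assumptions 1 and 3 therefore give

$$f^*(x_s)-\phi_s(v)\le2h^\alpha+2\kappa c_s^2,\qquad \sum_{s\le n}\kappa c_s^2\le Cd\sqrt{\kappa n}.$$

This proves the claim for $n\ge d^2$. For $n<d^2$, the regret is at most $2\sqrt2\,n\le2\sqrt2\,d\sqrt n$. ∎

**Proof of Theorem 1.** By Cauchy–Schwarz, the sum over bins is at most $Cd\sqrt{\kappa TJ^{d_x}}+2T(\sqrt{d_x}/J)^\alpha$. Substitute the value of $J$. ∎

### 7.2 Proof of Theorem 2

Put $K^2=\min\{\kappa,\kappa_*\}$ and $\epsilon=c_1(K^2d^2/T)^{1/(q+2)}$. Then

$$1\le K\le d^{1/4},\qquad K^{q+3}\le d/\log^2d,\qquad\epsilon\le c_1/d.$$

We choose small constants $u_0,c_0,c_1$ in this order, and then take $d$ large. Generic constants below do not depend on $c_1$. It suffices to prove regret at least $c\epsilon T$.

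Write $d=2m$. If $d$ is odd, let the last coordinate enter only through the known term $\frac12|z|^2$ below, where it can only add regret. For $W\in\mathbb R^{m\times m}$, use the coordinates

$$z=\frac{y-\frac12\mathbf 1}{\sqrt{\epsilon d}}=(a,b)\in\mathbb R^m\times\mathbb R^m,\qquad v=K(b-Wa).$$

Fix a smooth convex $\omega$ with $\omega(r)=\max\{r,0\}$ for $|r|\ge1$. Then $\operatorname{smax}(s,t)=t+\omega(s-t)$ is convex, is nondecreasing in both arguments, and lies between $\max\{s,t\}$ and $\max\{s,t\}+1$. Fix also a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/4]$ and $0$ on $[1,\infty)$. Define

$$\Omega(z)=K\big(8\sqrt{1+|z|^2}-41\big),$$

$$H_{W,u}(z)=\tfrac12|a|^2+\operatorname{smax}\big(\sqrt{1+|v|^2},\Omega(z)\big)-\langle u,a\rangle\,\chi(|a|^2+|v|^2).$$

Call $W$ *admissible* if $\|W\|_{\rm op}\le3$, and $u$ admissible if $|u|\le u_0$. Put $F=\frac12|z|^2+c_0H_{W,u}$ and $\Delta=F-\min F$.

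**Lemma 1 (Properties of the family).** *For admissible $W$ and $u$:*

1. *$H_{W,u}$ is smooth, $0\preceq\nabla^2H_{W,u}\preceq CK^2I$, $H_{W,u}(0)=1$, and $0\le H_{W,u}\le C(K^2+|z|^2)$.*
2. *$H_{W,u}=H_{0,0}$ for $|z|\ge11$. Everywhere, $|H_{W,0}-H_{0,0}|\le CK$ and $|H_{W,u}-H_{W,0}|\le1$.*
3. *$\Delta(z)\ge c_0(|v|-2)$ and $\Delta(z)\ge c|\hat u(z)-u|^2$, where $\hat u(z)=((1+c_0)a+W^\top b)/c_0$.*

**Proof of Lemma 1.** (1) The linear map $z\mapsto v$ has norm at most $4K$. Both arguments of smax, and the term involving $u$, therefore have gradients of norm at most $CK$ and Hessians of norm at most $CK^2$. This gives the upper bound on the Hessian. The claims about values follow from the definition, which also gives $H_{W,u}\ge\sqrt{1+|v|^2}-1$.

Outside $E=\{|a|^2+|v|^2\le1\}$, the term involving $u$ vanishes, and the remaining terms are convex. On $E$ we have $|z|^2\le17$, so $\Omega<0$ and smax equals its first argument. In the coordinates $(a,v)$, the Hessian on $E$ is then at least $(2^{-3/2}-Cu_0)I\succeq\frac14I$.

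(2) For $|z|\ge11$,

$$\Omega-\sqrt{1+|v|^2}\ge4K|z|-41K-1\ge2,$$

so smax equals $\Omega$. For $|z|<11$, the first argument of smax is at most $CK$. Finally, the term involving $u$ has absolute value at most $u_0$.

(3) The first bound follows from $F\ge c_0(|v|-1)$ and $F(0)=c_0$. In the coordinates $(a,v)$, the function $F$ is $c_0/4$-strongly convex on $E$, and its gradient at the origin has norm $c_0|u|$. For $u_0<1/16$, its minimizer $z^*$ therefore satisfies $|a|^2+|v|^2<1/4$, where $\chi=1$. Differentiating in $a$ at fixed $v$ gives $\hat u(z^*)=u$. Now use $\Delta(z)\ge\frac12|z-z^*|^2$ and $|\hat u(z)-\hat u(z^*)|\le C|z-z^*|$. ∎

The next lemma says that queries near the tube reveal little about it. In Lemmas 2 and 3, $W$ has independent $N(0,1/m)$ entries.

**Lemma 2 (Information about the tube).** *Suppose the data consist of $n'$ observations $\varphi_t(b_t-Wa_t)+\zeta_t$, with independent standard Gaussian noise $\zeta_t$. The vectors $a_t,b_t$ and the smooth function $\varphi_t$ are determined by earlier observations. Assume $|a_t|\le11$, $|\nabla\varphi_t|\le L$ and $n'L^2\le m^5$. For large $m$, the mutual information $\mathcal I$ between $W$ and the data satisfies*

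$$\mathcal I\le\frac{CL^2\log^2m}{m}\,Q,\qquad Q=\mathbb E\sum_t|b_t-Wa_t|^2.$$

**Proof of Lemma 2.** For $\eta>0$, put

$$\Gamma_t=mI+\eta\sum_{s\le t}a_sa_s^\top,\qquad\Gamma=\Gamma_{n'},\qquad\mathcal D(\eta)=\mathbb E\log\det(\Gamma/m).$$

The prior entropy is $\frac{m^2}2\log(2\pi e/m)$. We bound the posterior entropy in both directions.

Let $\hat W$ minimize $V\mapsto m\|V\|_F^2+\eta\sum_t|b_t-Va_t|^2$. Completing the square in this nonnegative quadratic gives

$$\mathbb E\operatorname{tr}\big((W-\hat W)\Gamma(W-\hat W)^\top\big)\le m^2+\eta Q.$$

The posterior entropy is at most its cross-entropy with the Gaussian of mean $\hat W$ and independent rows of precision $\Gamma$. Hence

$$\mathcal I\ge\tfrac m2\mathcal D(\eta)-\tfrac12\eta Q.\tag{1}$$

For the other direction, we use the Gaussian logarithmic Sobolev inequality (Gross, 1975) in the following form. If a density on $\mathbb R^N$ has entropy $\mathsf h$ and Fisher information matrix $\mathsf J$, then for every $\Sigma\succ0$,

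$$\mathsf h\ge\tfrac12\log\det(2\pi e\Sigma)-\tfrac12\big(\operatorname{tr}(\Sigma\mathsf J)-N\big).$$

Apply it to the posterior with $\Sigma=I_m\otimes\Gamma^{-1}$. The gradient of the log posterior is $S_{n'}$, where

$$S_t=-mW-\sum_{s\le t}\zeta_s\nabla\varphi_s\,a_s^\top.$$

Thus

$$\mathcal I\le\tfrac m2\mathcal D(\eta)+\tfrac12\big(\mathbb E\operatorname{tr}(S_{n'}\Gamma^{-1}S_{n'}^\top)-m^2\big).$$

The matrix $\Gamma_t\succeq\Gamma_{t-1}$ is determined before $\zeta_t$ is drawn. Consequently, $\mathbb E\operatorname{tr}(S_t\Gamma_t^{-1}S_t^\top)$ starts at $m^2$ and increases in round $t$ by at most

$$L^2\,\mathbb E\,a_t^\top\Gamma_t^{-1}a_t\le\frac{L^2}\eta\,\mathbb E\log\frac{\det\Gamma_t}{\det\Gamma_{t-1}}.$$

Summing over $t$ gives

$$\mathcal I\le\frac m2\Big(1+\frac{L^2}{m\eta}\Big)\mathcal D(\eta).\tag{2}$$

Now take $\ell=5\log m$ and $\eta=4\ell L^2/m$. Every eigenvalue $s$ of $\Gamma/m-I$ is at most $484\ell m^3$, so $1+\log(1+s)\le\ell$. Therefore

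$$\log(1+2s)-\log(1+s)\ge\frac s{2(1+s)}\ge\frac{\log(1+s)}{2\ell},$$

and $\mathcal D(2\eta)\ge(1+\frac1{2\ell})\mathcal D(\eta)$. Comparing (1) at $2\eta$ with (2) at $\eta$ yields $m\mathcal D(\eta)\le8\ell\eta Q$. By (2), $\mathcal I\le32\ell^2L^2Q/m$. ∎

Conversely, points chosen without information about $W$ cannot spread far along the tube in many directions.

**Lemma 3 (Spread inside the tube).** *Let $m\ge2$. Fix $r>0$ and points $(a_t,b_t)$, $t\le n$. Put*

$$M=\frac1n\sum_ta_ta_t^\top\mathbb 1\{|b_t-Wa_t|\le r\}.$$

*For $k=\lceil m/2\rceil$, the $k$-th largest eigenvalue of $M$ satisfies $\mathbb P(\lambda_k>41r^2/m)\le e^{-m^2/4}$.*

**Proof of Lemma 3.** Draw $k$ indices independently and uniformly. Let $V$ be the $m\times k$ matrix of the corresponding $a_t$. Let $E$ be the event that all the drawn indices satisfy $|b_t-Wa_t|\le r$.

Given the indices, the rows of $WV$ are independent $N(0,V^\top V/m)$. If $V$ has full rank, the density of $WV$ is at most $(m/2\pi)^{km/2}\det(V^\top V)^{-m/2}$. A product of $k$ balls of radius $r$ in $\mathbb R^m$ has volume at most $(2\pi er^2/m)^{km/2}$. Hence

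$$\mathbb E\big[\det(V^\top V)^{m/2}\mathbb 1_E\big]\le(er^2)^{km/2}.$$

By Cauchy–Binet, $\mathbb E[\det(V^\top V)\mathbb 1_E\mid W]$ equals $k!$ times the $k$-th elementary symmetric polynomial of the eigenvalues of $M$. This is at least $(k\lambda_k/e)^k$. Jensen's inequality gives

$$\mathbb E(k\lambda_k/e)^{km/2}\le(er^2)^{km/2}.$$

By Markov's inequality, $\mathbb P(\lambda_k>e^3r^2/k)\le e^{-km/2}$. Finally, $2e^3<41$. ∎

**Proof of Theorem 2.**

*Step 1: the instance.* Put $h=\epsilon^{1/\alpha}$ and $h_1=(K\epsilon)^{1/\alpha}$. Choose $N\asymp(K\epsilon)^{-q}$ points $s$, called hubs, that are $6h_1$-separated and whose $h_1$-balls lie in $\mathcal X$. In each ball choose $N_1$ points $x_j$, called sites, that are $2h$-separated, with $cK^q\le N_1\le K^q$. The contexts are uniform on the sites.

Give each hub an admissible $W_s$ and each site an admissible $u_j$. Write $s(j)$ for the hub of site $j$, and set

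$$\phi_s(x)=\min\{1,(3-|x-s|/h_1)_+\},\qquad\psi_j(x)=(1-|x-x_j|/h)_+,$$

$$H(x,\cdot)=H_{0,0}+\sum_s\phi_s(x)(H_{W_s,0}-H_{0,0})+\sum_j\psi_j(x)(H_{W_{s(j)},u_j}-H_{W_{s(j)},0}).$$

Let $f(x,y)=-\epsilon\big(\frac12|z|^2+c_0H(x,z)\big)$, with standard Gaussian noise.

At any $x$, at most one $\phi_s$ and one $\psi_j$ are positive, and $\psi_j>0$ implies $\phi_{s(j)}=1$. So $H(x,\cdot)$ is a convex combination of functions from Lemma 1, and it equals $H_{W_{s(j)},u_j}$ at $x_j$. For small $c_0$ and $c_1$, the four assumptions hold:

- The eigenvalues of $-d\nabla_y^2f$ lie in $[1,1+Cc_0K^2]\subseteq[1,\kappa]$.
- The maximizer satisfies $|z|^2\le2c_0$, so it is interior.
- We have $|\phi_s(x)-\phi_s(x')|\le|x-x'|^\alpha/(K\epsilon)$ and $|\psi_j(x)-\psi_j(x')|\le|x-x'|^\alpha/\epsilon$. By Lemma 1(2), the Hölder constant of $f$ is at most $Cc_0\le1$.
- Since $\epsilon|z|^2\le1/4$ on $\mathcal Y$ and $\epsilon K^2\le1$, we have $|f|\le1$. Hence $\mathbb EZ^2\le2$.

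*Step 2: reduction to one hub.* Draw all parameters independently. Each $W_s$ has $N(0,1/m)$ entries and each $u_j$ has law $N(0,\frac{u_0^2}{4m}I)$, conditioned to be admissible. The expected number of visits to a site is

$$n=\frac T{NN_1}\asymp\frac{c_1^{q+2}K^2d^2}{\epsilon^2}.\tag{3}$$

Fix a hub. By Chebyshev's inequality, with probability at least $1-4N_1/n\ge1/2$, every one of its sites receives $n_j\in[n/2,2n]$ visits. Condition on such a context sequence, on the policy's random seed, and on the parameters and noise of all other hubs. What remains is a deterministic policy on $n'=\sum_jn_j$ rounds. We show that its Bayes regret is at least $c\epsilon n'$. Summing over hubs then proves the theorem.

We may assume that this Bayes regret is at most $\epsilon n'$. Introduce an auxiliary law $\mathbb P$ under which $W$ and $\mathbf u=(u_j)$ are unconditioned Gaussians. Under $\mathbb P$, payoffs use $H_{W,u_j}$ for $|z|<11$ and $H_{0,0}$ otherwise.

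Let $\mathcal U$ be the event that all $u_j$ are admissible, and let $\mathcal A\subseteq\mathcal U$ require also that $W$ is admissible. Conditioning $\mathbb P$ on $\mathcal A$ recovers the original law. Gaussian norm concentration gives $\mathbb P(\mathcal A^c)\le(N_1+1)e^{-m/2}$.

*Step 3: little is learned about $W$.* When applying Lemmas 2 and 3, replace $(a_t,b_t)$ by zero in rounds with $|z_t|\ge11$. For each admissible $\mathbf u$, Lemma 2 applies with $L=C\epsilon K$, because (3) gives $n'L^2\le CK^{q+4}d^2\le m^5$. Denote its two quantities by $\mathcal I(\mathbf u)$ and $Q(\mathbf u)$.

On $\mathcal A$ we have $|b_t-Wa_t|\le44$. Lemma 1(3) then gives

$$|b_t-Wa_t|^2\le C(1+\Delta(z_t))/K.$$

The event $\|W\|_{\rm op}>3$ contributes at most $Cn'e^{-m/4}$ to $Q(\mathbf u)$, by Cauchy–Schwarz. The assumed regret bound therefore implies $\mathbb E[Q(\mathbf u)\mathbb 1_{\mathcal U}]\le Cn'/K$. Using (3),

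$$\mathbb E[\mathcal I(\mathbf u)\mathbb 1_{\mathcal U}]\le\frac{CK\epsilon^2n'\log^2m}m\le Cc_1K^{q+3}m\log^2m\le Cc_1m^2.$$

Form the matrix $M_j$ of Lemma 3 from the rounds at site $j$, with $r=1/K$. Let $E_j=\{\lambda_k(M_j)>41/(K^2m)\}$. If $W$ is replaced by an independent copy, this event has probability at most $e^{-m^2/4}$. Data processing for relative entropy gives

$$\mathbb P(E_j\mid\mathbf u)\le4(\mathcal I(\mathbf u)+\log2)/m^2.$$

Thus $\mathbb P(E_j\cap\mathcal U)\le1/4$ for small $c_1$ and large $m$.

*Step 4: little is learned about $u_j$.* The mean payoff is affine in $u_j$. Given the data, $W$ and the other vectors $u_i$, the vector $u_j$ is therefore Gaussian under $\mathbb P$, with precision at most

$$(4m/u_0^2)I+\epsilon^2n_jM_j.$$

Outside $E_j$, (3) shows that at least $m/2$ eigenvalues of this matrix are at most $Cm$.

Let $\bar u_j$ be the average of $\hat u(z_t)$ over the rounds at site $j$. It is determined by the conditioning variables. A Gaussian gives the most mass to a ball when the ball is centered at its mean. So outside $E_j$, the variable $|\bar u_j-u_j|^2$ conditionally dominates $\chi^2_{\lceil m/2\rceil}/(Cm)$, and it exceeds a constant $c$ with conditional probability at least $3/4$.

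Consequently, $\mathbb P(\mathcal A\cap\{|\bar u_j-u_j|^2>c\})\ge1/3$. On this event, Lemma 1(3) and Jensen's inequality show that site $j$ contributes regret at least $c\epsilon n_j$. Sum over $j$. ∎

### 7.3 Proof of Theorem 3

For a large constant $C_1$, put

$$\delta=C_1\max\big\{\kappa^{-1/(q+1)},(\log T/d)^{1/(q+2)}\big\},\qquad\tau=\delta/20.$$

If $\delta$ exceeds a fixed small constant, then $\kappa\le C$ or $d\le C\log T$. The claimed cost is then $O(d^2)$, and Theorem 2 applies. We therefore assume that $\delta$ is small, and in particular $\delta\le1/8$. For a small constant $c_1$, set

$$\epsilon=c_1\Big(\frac{d^2\delta^{2-q}}{T\log T}\Big)^{1/(q+2)}\le\frac{c_1}d.$$

It suffices to prove regret at least $\epsilon T/16$. Generic constants below do not depend on $C_1$ or $c_1$.

**The contexts.** Use the metric $\rho(x,x')=\min\{1,|x-x'|^\alpha/(2\epsilon)\}$. From grids in well-separated small cubes, choose $N\asymp\epsilon^{-q}$ clusters of $k+1$ points each, where $c\delta^{-q}\le k\le\delta^{-q}$. Distinct points of one cluster have $\rho$-distance in $[\delta,1/8]$. Points of different clusters have $\rho$-distance $1$.

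Enumerate the points $x_l$ cluster by cluster. Write $j\prec l$ if $j<l$ and both indices belong to the same cluster. An index is a *step* unless it is the last of its cluster.

Present the context of each step, in order, for $n=\lfloor T/(Nk)\rfloor$ consecutive rounds. Since $T/(Nk)\asymp c_1^{q+2}d^2\delta^2/(\epsilon^2\log T)\ge1$ for large $d$, this fills at least $T/2$ rounds. The remaining rounds come last, have arbitrary contexts, and are ignored. Our choices give

$$\frac{k\log T}d\le\frac{\delta^2}{C_1},\qquad\frac k\delta\le\frac\kappa{C_1},\qquad\frac{n\epsilon^2\log T}{d^2}\le Cc_1\delta^2.\tag{4}$$

**The payoff.** For each step $j$, independently draw $\bar\xi_j\sim N(0,I/d)$, and let $\xi_j$ be its projection onto the ball of radius $3/2$. The positions of the walks are $p_l=\sum_{j\prec l}\xi_j$.

For a probability vector $\lambda$ on all indices and vectors $z,v\in\mathbb R^d$, put $w=z-v-\sum_l\lambda_lp_l$. Define the wall and one linear piece for each step:

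$$P_0=2|w|-1,\qquad P_j=-\langle\xi_j,w\rangle-\frac12\sum_{l:\,j\prec l}\lambda_l-\rho(x,x_j).$$

Set

$$G(x,z)=\min_{\lambda,v}\Big\{\frac{10}\tau|v|^2+\sum_l\lambda_l\,\rho(x,x_l)+\max\big(P_0,\max_jP_j\big)\Big\}.\tag{5}$$

With $\gamma=1/(32k)$ and $z=(y-\frac12\mathbf 1)/\sqrt{\epsilon\gamma d}$, let

$$f(x,y)=-\epsilon\big(G(x,z)+\tfrac\gamma2|z|^2\big).$$

Payoffs take the values $\pm1$ with mean $f$.

We check the assumptions. The objective in (5) is jointly convex in $(z,\lambda,v)$, and $G(x,\cdot)$ is the Moreau envelope of a convex $2$-Lipschitz function. It is therefore convex and $2$-Lipschitz, with a $(20/\tau)$-Lipschitz gradient. Every minimizer has $|v|\le\tau/10$. By (4), the condition number of $f$ is at most $1+20/(\tau\gamma)\le\kappa$.

Next, $|G(x,z)-G(x',z)|\le2\rho(x,x')$, which gives Assumption 3. We also have $G\ge-1$, and putting all weight on the first index shows that $G(x,0)\le1$. Thus

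$$|f|\le\tfrac18+\epsilon+\sqrt{32\epsilon k}\le\tfrac14\quad\text{on }\mathcal Y,$$

and the maximizer of $f(x,\cdot)$ lies within $2\sqrt{\epsilon d}<1/2$ of the center of $\mathcal Y$.

Finally, convolving $G$ in $z$ with smooth kernels of vanishing radius gives instances that satisfy all four assumptions and converge uniformly to $f$. For fixed $T$ and two-valued payoffs, the regret of a policy is continuous under this convergence. We may therefore work with $f$ itself.

**The truncated game.** For a step $i$, define $\tilde G_i(z)$ by (5) at $x=x_i$, with $\lambda$ restricted to indices $l\le i$ and the linear pieces restricted to $j\le i$. This function does not depend on any $\xi_j$ with $j>i$. The *truncated game* uses $\tilde G_i$ in place of $G(x_i,\cdot)$. The bounds on $|v|$ and $|f|$ remain valid in it.

For $l>i$, put $l^\circ=i$ if $l$ is in the cluster of $i$. Otherwise, let $l^\circ$ be the first index of the cluster of $i$. Put $D_l=p_l-p_{l^\circ}$. This is a sum of at most $k$ vectors $\xi_j$ with $j\ge i$.

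**Lemma 4 (Future steps are invisible).** *Suppose that*

$$|\langle\xi_j,p_l\rangle-\mathbb 1\{j\prec l\}|\le\tau/10\quad\text{for all steps }j\text{ and indices }l.\tag{6}$$

*Suppose also that a minimizer $(\lambda,v)$ for $\tilde G_i(z)$ has a residual $w$ satisfying*

$$|\langle\xi_j,w\rangle|\le\tau(1+|w|)\ \ (j\ge i),\qquad|\langle D_l,w\rangle|\le\tau(1+|w|)\ \ (l>i).\tag{7}$$

*Then $G(x_i,z)=\tilde G_i(z)\ge-2\tau$.*

**Proof of Lemma 4.** At $(\lambda,v)$ we have $P_i=-\langle\xi_i,w\rangle$. If $|w|\ge1/2$, then $P_0\ge0$. Otherwise $P_i\ge-2\tau$. This proves $\tilde G_i(z)\ge-2\tau$.

Let $j>i$. If $|w|\ge2$, then $P_j\le\frac32|w|\le P_0$. If $|w|<2$, then $P_j\le3\tau-\delta\le-3\tau\le P_i$. Restoring the later pieces thus leaves the objective at $(\lambda,v)$ unchanged, and $G(x_i,z)\le\tilde G_i(z)$.

For the reverse inequality, let $\Psi$ be the objective with the wall and the pieces $j\le i$, but with unrestricted weights. It is convex, and $G(x_i,z)\ge\min\Psi$. It suffices to show that $(\lambda,v)$ is a local minimizer of $\Psi$.

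Take $(\lambda',v')$ near $(\lambda,v)$. Form $\lambda''$ by moving the weight of each $l>i$ to $l^\circ$, and let $\theta$ be the total weight moved. The residuals at $(\lambda',v')$ and $(\lambda'',v')$ satisfy

$$w'=w''-\sum_{l>i}\lambda_l'D_l.$$

Passing from $\lambda''$ to $\lambda'$ has three effects.

- The sum $\sum_l\lambda_l\rho(x_i,x_l)$ increases by at least $\delta\theta$. Indeed, $\rho(x_i,x_l)-\rho(x_i,x_{l^\circ})$ is at least $\delta$ within the cluster and at least $7/8$ outside it.
- A piece $P_j$ changes by $\sum_{l>i}\lambda'_l(\langle\xi_j,D_l\rangle-\frac12s_{jl})$, where $s_{jl}=\mathbb 1\{j\prec l\}-\mathbb 1\{j\prec l^\circ\}\in\{0,1\}$. By (6), this change is at least $-\tau\theta/5$.
- If $|w|<1/4$, then $P_0<P_i$ in a neighborhood of $(\lambda,v)$, so the wall is irrelevant. Otherwise, (7) and continuity give $\langle D_l,w''\rangle\le6\tau|w''|$ in a neighborhood. By convexity of the norm, the wall decreases by at most $12\tau\theta$.

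Since $\delta=20\tau$, we obtain $\Psi(\lambda',v')\ge\Psi(\lambda'',v')\ge\Psi(\lambda,v)$. ∎

To verify (7) for the current step, we need a high-moment form of the van Trees argument.

**Lemma 5 (Slow alignment).** *Let $\bar\xi\sim N(0,I/d)$. Suppose at most $n$ signs $Z_t$ are observed sequentially. For every history, assume that the conditional mean $\mu_t(\bar\xi)$ lies in $[-1/2,1/2]$ and is $L$-Lipschitz in $\bar\xi$. Then, for every unit vector $\nu$ determined by the signs and every even $r\ge2$,*

$$\mathbb P\Big(|\langle\nu,\bar\xi\rangle|>C\sqrt r\,\big(d^{-1/2}+L\sqrt n/d\big)\Big)\le e^{-r}.$$

**Proof of Lemma 5.** The gradient in $\bar\xi$ of the log joint density is almost everywhere $-d\bar\xi+S$, where

$$S=\sum_t\frac{Z_t\nabla\mu_t}{1+Z_t\mu_t}.$$

Given $\bar\xi$, the summands are martingale differences of norm at most $2L$. The Hilbert-space Azuma inequality (Pinelis, 1994) gives $\mathbb P(|S|>s)\le2e^{-s^2/(8nL^2)}$. Thus $\|S\|_r\le CL\sqrt{nr}$, where $\|\cdot\|_r$ is the $L^r$ norm.

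Put $U=\langle\nu,\bar\xi\rangle$. Integrating by parts in direction $\nu$, separately for each sign sequence, gives

$$d\,\mathbb EU^r=(r-1)\mathbb EU^{r-2}+\mathbb E[U^{r-1}\langle\nu,S\rangle].$$

Hölder's inequality yields $d\|U\|_r^2\le r+\|U\|_r\|S\|_r$, so $\|U\|_r\le\sqrt{r/d}+\|S\|_r/d$. Apply Markov's inequality. ∎

**Proof of Theorem 3.** Condition on the policy's random seed and run it in the truncated game. In each round, select the minimizer $(\lambda,v)$ of least norm. There are at most $2T$ indices. Below we exclude $O(T^2)$ events, each of probability $O(T^{-4})$.

First, (4) and Gaussian tail bounds allow us to assume that $\xi_j=\bar\xi_j$ for all $j$, that $|p_l|^2\le4k$ for all $l$, and that (6) holds. For (6), the deviations are at most $C\sqrt{k\log T/d}$, which is at most $\tau/10$ for large $C_1$.

Next, consider a round of step $i$, with query $z$ and residual $w$. In the truncated game, $w$ is independent of all $\bar\xi_j$ with $j>i$. For any fixed sum $\sigma$ of at most $k$ of these vectors, we may therefore assume

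$$|\langle\sigma,w\rangle|\le C\sqrt{k\log T/d}\;|w|\le\tau|w|/2.\tag{8}$$

We apply this to each later $\bar\xi_j$, and to each $D_l$ with the term $\xi_i$ removed if it is present.

It remains to control $\langle\xi_i,w\rangle$. Condition on the vectors and payoffs of all earlier steps, which are independent of $\bar\xi_i$. The vector $\xi_i$ enters $\tilde G_i$ only through

$$\max\{2|w|-1,\,-\langle\xi_i,w\rangle\}.$$

For fixed $w$, this expression is constant in $\xi_i$ when $|w|\ge2$, and is $2$-Lipschitz otherwise. Hence Lemma 5 applies with $L=2\epsilon$.

Let $p$ be the point of $\operatorname{conv}\{p_l:l\le i\}$ nearest to $z$. Under the conditioning, $z-p$ is determined by the payoffs already observed in this step. Also $|z-p|\le|w|+|v|$. By Lemma 5 with $r\asymp\log T$, and by (4), we may assume

$$|\langle\xi_i,z-p\rangle|\le\tau|z-p|/10.$$

Write $w=(z-p)-v+(p-\sum_l\lambda_lp_l)$. Using $|v|\le\tau/10$ and (6), we obtain

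$$|\langle\xi_i,w\rangle|\le\frac\tau{10}\Big(|w|+\frac\tau{10}\Big)+\frac{3\tau}{20}+\frac\tau5\le\frac\tau2(1+|w|).$$

Together with (8), this proves (7). By the union bound, with probability at least $1/2$, all the preceding estimates hold in every round.

Generate the payoffs of the true and truncated games from the same uniform random variables. On this event, Lemma 4 and induction show that the two games coincide. Moreover, every query at step $i$ satisfies

$$G(x_i,z)+\tfrac\gamma2|z|^2\ge-2\tau.$$

Finally, let $l$ be the last index of the cluster of $i$. In (5), take $z=p_l$ and $v=0$, and put all weight on $l$. Then $w=0$, and the wall and all pieces are at most $-1/2$. Hence

$$G(x_i,p_l)+\frac\gamma2|p_l|^2\le\frac18-\frac12+\frac1{16}=-\frac5{16}.$$

The unconstrained maximizer of $f(x_i,\cdot)$ lies in $\mathcal Y$, so each of at least $T/2$ rounds has regret at least $\epsilon(5/16-2\tau)\ge\epsilon/4$. The expected regret, averaged over the walks, is at least $\epsilon T/16$. Some fixed choice of the walks therefore attains this bound. ∎
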